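\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{\bf An optimal splitting iteration with inexact inner solves for the indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill\\
{\bf Abstract.} We consider indefinite least squares problems with a positive definite Hessian. The parameterized block-splitting (PBS) iteration for these problems solves a system with $P=A_1^TA_1$ at every step, and its convergence theory assumes that this is done exactly. We allow any inner solver, possibly nonlinear and changing from step to step, whose relative error in the energy norm is at most a given $\eta<1$. We present a stationary iteration with one such solve per step and find its exact convergence interval. Given bounds for the spectrum, its optimal parameters yield the convergence factor $(\rho_0+\eta)/(1+\rho_0\eta)$, where $\rho_0$ is the Chebyshev factor for exact solves. Thus square-root acceleration survives every fixed tolerance $\eta<1$, whereas PBS loses it. In the worst case over problems of all sizes, no method that forms linear combinations of the inner solutions and their images, flexible GMRES and flexible CG included, has a smaller factor per solve.

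\noindent\hrulefill

\section{Introduction}

The subject of this paper is the indefinite least squares (ILS) problem
\begin{equation}\label{ils}
\min_{x\in\mathbb R^n}(b-Ax)^TJ(b-Ax),\qquad
A=\begin{pmatrix}A_1\\A_2\end{pmatrix},\quad
b=\begin{pmatrix}b_1\\b_2\end{pmatrix},\quad
J=\begin{pmatrix}I_p&0\\0&-I_q\end{pmatrix},
\end{equation}
with $A_1\in\mathbb R^{p\times n}$ and $A_2\in\mathbb R^{q\times n}$. It arises in total least squares and in $H^\infty$ smoothing \cite{CGS}. Put
\[
P=A_1^TA_1,\qquad S=A_2^TA_2,\qquad H=P-S,\qquad c=A^TJb .
\]
We assume throughout that $H$ is symmetric positive definite (SPD). Then $P$ is SPD, and the unique solution $x^*$ of \eqref{ils} satisfies $Hx^*=c$. The matrix $Q=P^{-1}S$ has a $P$-orthonormal basis of eigenvectors, and its extreme eigenvalues satisfy $0\le\mu_{\min}\le\mu_{\max}<1$.

For large problems, Liu and Li \cite{LiuLi} studied preconditioned conjugate gradient (CG) methods. Block SOR methods were given by Liu and Liu \cite{LiuLiu}, a USSOR method by Song \cite{Song}, and block-splitting preconditioners by Xin and Meng \cite{Xin}. Salkuyeh \cite{PBS} introduced the PBS iteration for a three-by-three block form of \eqref{ils}. He proved that, for a positive parameter $\alpha$, it converges if and only if $\alpha<1+1/\mu_{\max}$, and that
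\begin{equation}\label{pbsopt}
\alpha=\frac{2}{1+\sqrt{1-\mu_{\max}}}\quad\text{gives the optimal factor}\quad 1-\sqrt{1-\mu_{\max}} .
\end{equation}
Two-parameter and matrix-weighted variants appear in \cite{Sababe}. If the eigenvalues of $Q$ lie in $[\mu_-,\mu_+]$, where $0\le\mu_-<\mu_+<1$, then the classical Chebyshev and second-order Richardson (heavy ball) methods \cite{GV,Polyak}, preconditioned by $P$, have the smaller factor
\begin{equation}\label{rho0}
\rho_0=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa=\frac{1-\mu_-}{1-\mu_+}.
\end{equation}

The factors \eqref{pbsopt} and \eqref{rho0} assume an exact solve with $P$ at each step. This is usually the expensive part, and it is suggested in \cite{PBS} that an inner CG iteration may be used instead. Recent work replaces $P$ by a fixed SPD matrix that is easier to invert \cite{KS,LiMeng,Khatun}, and Zhang and Li \cite{ZhangLi} use randomized inner iterations. We consider the following general model. Let $0\le\eta<1$. An \emph{$\eta$-solver} is any rule that, given $r$, returns a vector $z$ with
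\begin{equation}\label{solver}
\|z-P^{-1}r\|_P\le\eta\,\|P^{-1}r\|_P,\qquad\text{that is,}\qquad \|r-Pz\|_{P^{-1}}\le\eta\,\|r\|_{P^{-1}} .
\end{equation}
The rule may be nonlinear, may change at every call, and may depend on the past. Examples are a fixed number of CG steps and a Gauss--Seidel sweep.

For general linear systems, inexact inner solves were analysed by Golub and Overton \cite{GO} for the Chebyshev and Richardson methods, and by Golub and Ye \cite{GY} and Notay \cite{Notay} for CG. Their bounds approach the exact ones as the tolerance tends to zero. In the other direction, Knyazev and Lashuk \cite{KL} showed that CG with a variable preconditioner, of which only a condition number bound is known, may be no faster than steepest descent. To our knowledge, the best factor attainable under \eqref{solver} has not been determined for any $\eta>0$ and $\kappa>1$. We show that, for the class of methods defined in Section \ref{s3} and in the worst case over all problem sizes, it is
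\begin{equation}\label{rhoeta}
\rho_\eta=\frac{\rho_0+\eta}{1+\rho_0\eta},\qquad\text{equivalently}\qquad
\frac{1-\rho_\eta}{1+\rho_\eta}=\frac{1-\eta}{1+\eta}\cdot\frac1{\sqrt\kappa},
\end{equation}
and that a stationary iteration attains it. In particular, the tolerance need not be tightened as $\mu_{\max}$ approaches $1$.

Several ideas used below are known. For $\eta=0$ our recurrence is the heavy ball recurrence. Feeding a known error back into later steps is familiar from error compensation \cite{Seide}, and relative error criteria are used in accelerated proximal methods \cite{MS}. We treat inexactness by a small-gain argument, as in the control-theoretic analysis of algorithms \cite{LRP}. Our lower bound adapts the tridiagonal example in \cite[Section 2.1.4]{Nesterov}.

We write $\|x\|_M=(x^TMx)^{1/2}$ for an SPD matrix $M$, and $e^{(k)}=x^{(k)}-x^*$ for the error. A polynomial $f(w)=\sum_jf_jw^j$ acts on a sequence $u$ by $(fu)_k=\sum_jf_ju_{k-j}$. Arithmetic is assumed to be exact.

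Section \ref{s2} presents the method, its convergence interval and its optimal parameters. Section \ref{s3} treats PBS with inexact solves and proves the lower bound. Section \ref{s4} evaluates the factors in two examples, and Section \ref{s5} concludes.

\section{The proposed iteration method}\label{s2}

Let $0\le\eta<\beta<1$ and $\alpha>0$, and put $a=\eta\beta$. Write $g^{(k)}=c-Hx^{(k)}$ for the residual. From starting values $x^{(0)},x^{(-1)},x^{(-2)},t^{(-1)},t^{(-2)}$, the \emph{error-compensated splitting} (ECS) method proceeds as follows.

\medskip
\noindent{\bf Algorithm 1.} For $k=0,1,\ldots$
\begin{enumerate}
\item Compute $r^{(k)}=\alpha\big(g^{(k)}-2a\,g^{(k-1)}+a^2g^{(k-2)}\big)+\beta^2t^{(k-2)}$;
\item Solve $Pz=r^{(k)}$ by an $\eta$-solver, call the result $z^{(k)}$, and set $t^{(k)}=r^{(k)}-Pz^{(k)}$;
\item Set $x^{(k+1)}=x^{(k)}+\beta^2\big(x^{(k)}-x^{(k-1)}\big)+z^{(k)}$.
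\end{enumerate}

The inner residual thus re-enters the iteration two steps later. The vector $Px^{(k+1)}$ can be updated from $Pz^{(k)}$. So one step costs one inexact solve and one product with each of $P$, $A_2$ and $A_2^T$.

We expand $e^{(k)}$, $z^{(k)}$, $P^{-1}r^{(k)}$ and $P^{-1}t^{(k)}$ in a $P$-orthonormal eigenbasis of $Q$. Denote by $e_k,z_k,r_k,t_k$ their coordinates along an eigenvector with eigenvalue $\mu$, and put $s=\alpha(1-\mu)$. Define
\[
\varphi(w)=(1-w)(1-\beta^2w),\quad \psi(w)=w(1-aw)^2,\quad
\chi=\varphi+s\psi,\quad \nu=\beta^2w^2\varphi+s\psi .
\]
Note that $\chi(0)=1$ and $\nu(0)=0$. For $k\ge0$, Algorithm 1 reads
\begin{equation}\label{rec}
(\varphi e)_{k+1}=r_k-t_k,\qquad r_k=-s\big((1-aw)^2e\big)_k+\beta^2t_{k-2}.
\end{equation}
Different eigenvectors are coupled only through \eqref{solver}, which says that $\sum t_k^2\le\eta^2\sum r_k^2$, the sums being taken over the eigenbasis. Substitution shows that, for any sequence $(u_k)_{k\in\mathbb Z}$, the sequences
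\begin{equation}\label{param}
e=-w(1-\beta^2w^2)u,\qquad t=\chi u,\qquad r=\nu u
\end{equation}
satisfy \eqref{rec} for all $k\in\mathbb Z$. We need two lemmas.

\begin{lemma}\label{L1}
{\rm(a)} Let $0<\gamma<1$. Suppose that, for every eigenvalue $\mu$ of $Q$, the polynomial $\chi$ has no zero in $|w|\le1/\gamma$ and $\eta|\nu|<|\chi|$ on $|w|=1/\gamma$. Then $\|e^{(k)}\|_P=O(\gamma^k)$ for all starting values and all $\eta$-solvers.

{\rm(b)} Let $\Delta\in[-\eta,\eta]$. Suppose that, for some eigenvalue of $Q$, the polynomial $\chi+\Delta\nu$ has a real zero $w_0$ with $|w_0|<1/\beta$. Then, for the $\eta$-solver $z=(1+\Delta)P^{-1}r$ and suitable starting values, $\|e^{(k)}\|_P=|w_0|^{-k}$ for all $k\ge0$.
\end{lemma}

\begin{proof}
(a) Let $\hat e=\sum_{k\ge0}e_kw^k$, and define the formal series $\hat r$ and $\hat t$ in the same way. Elimination in \eqref{rec} gives
\begin{equation}\label{gen}
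\chi\hat r=\nu\hat t+p_1,\qquad \chi\hat e=-w(1-\beta^2w^2)\hat t+p_2,
\end{equation}
where the polynomials $p_1,p_2$ are determined by the starting values. Put $\|r\|_K^2=\sum_{k=0}^K\gamma^{-2k}\sum r_k^2$, with the inner sum over the eigenbasis. By Parseval's identity, multiplication by a function analytic in $|w|\le1/\gamma$ increases this truncated norm by at most the maximum modulus of the function on $|w|=1/\gamma$. Let $L$ be the maximum of $|\nu/\chi|$ over this circle and over the eigenvalues. Then $\eta L<1$ and
\[
\|r\|_K\le L\|t\|_K+C_1\le\eta L\|r\|_K+C_1,
\]
with $C_1$ independent of $K$. So $\|r\|_K$ and $\|t\|_K$ are bounded in $K$. By the second equation in \eqref{gen}, so is $\|e\|_K$.

(b) We have $w_0\neq0$ because $(\chi+\Delta\nu)(0)=1$. Take $u_k=w_0^{-k}$ in \eqref{param}, and let all other coordinates vanish. Then $t=-\Delta r$, which is the relation imposed by the given solver. Moreover $e_k$ is a nonzero multiple of $w_0^{-k}$, and we may normalize it.
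\end{proof}

Now put
\[
s_-=\Big(\frac{1-\beta}{1-\eta}\Big)^2,\qquad s_+=\Big(\frac{1+\beta}{1+\eta}\Big)^2,\qquad
W(w)=\varphi(w)+\frac s\beta(1-aw)(\beta w-\eta).
\]
Then $s_-<s_+$, and direct evaluation gives
\begin{equation}\label{ends}
\beta\chi(1/\beta)=(1-\eta)^2(s-s_-),\qquad \beta\chi(-1/\beta)=(1+\eta)^2(s_+-s).
\end{equation}

\begin{lemma}\label{L2}
Let $s\in[s_-,s_+]$.
\begin{itemize}
\item[\rm(a)] We have $\beta-s\eta\ge(\beta-\eta)(1-a)/(1+\eta)^2>0$, and for some real $\vartheta$,
\[
W(w)=(1-s\eta/\beta)\,(1-2\beta w\cos\vartheta+\beta^2w^2).
\]
\item[\rm(b)] In the disc $|w|<1/\beta$, the polynomial $\chi$ has no zero and $\eta|\nu|\le\beta|w|\,|\chi|$.
\item[\rm(c)] For every bounded real sequence $(u_j)_{j\le K}$,
\[
\sum_{j\le K}\beta^{-2j}\Big[(\chi u)_j^2-\eta^2(\nu u)_j^2-(1-\eta^2)(Wu)_j^2\Big]\ge0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The lower bound is the value of $\beta-s_+\eta$. Comparing coefficients, the factorization holds if $2(\beta-s\eta)\cos\vartheta=1+\beta^2-s(1+\eta^2)$. The condition $|\cos\vartheta|\le1$ is exactly $s_-\le s\le s_+$.

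If $\eta=0$, then $\chi=W$, so (b) follows from (a) and (c) is trivial. Let $\eta>0$. It suffices to treat $s_-<s<s_+$, since the end points follow by taking limits, with Hurwitz's theorem for the zeros. Write $\zeta=\beta w$.

First we show that $\chi\ne0$ for $|\zeta|\le1$. Put
\[
\zeta=\frac{1-v}{1+v},\qquad \tau=\frac{1-\beta}{1+\beta},\qquad d=\frac{1-\eta}{1+\eta},\qquad h=\frac s{s_+}\in\Big(\frac{\tau^2}{d^2},1\Big).
\]
Then
\[
\frac{\beta(1+v)^3}{(1+\beta)^2}\,\chi=(1+v)(v^2-\tau^2)+h(1-v)(v+d)^2=c_3v^3+c_2v^2+c_1v+c_0,
\]
where
\[
c_3=1-h,\quad c_2=c_3+2h(1-d),\quad c_0=hd^2-\tau^2,\quad c_1=c_0+2hd(1-d).
\]
As $c_2>c_3>0$ and $c_1>c_0>0$, the Routh--Hurwitz criterion places all zeros of this cubic in $\operatorname{Re}v<0$. The remaining point $\zeta=-1$ is covered by \eqref{ends}.

Next let $|\zeta|=1$ and $\pi_\beta=|1-\beta\zeta|^2$. Then $\varphi=-\zeta\pi_\beta/\beta$, and so
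\[
\frac{\beta\chi}\zeta=s(1-\eta\zeta)^2-\pi_\beta,\qquad
\frac{\beta\nu}\zeta=s(1-\eta\zeta)^2-\zeta^2\pi_\beta,\qquad
\frac{\beta W}\zeta=s|1-\eta\zeta|^2-\pi_\beta .
\]
Since $\operatorname{Re}\big[(1-\eta\zeta)^2(1-\eta^2\bar\zeta^2)\big]=(1-\eta^2)|1-\eta\zeta|^2$, expanding the squares gives
\begin{equation}\label{key}
|\chi|^2-\eta^2|\nu|^2=(1-\eta^2)|W|^2\qquad\text{on }|w|=1/\beta .
\end{equation}

(b) The function $\eta\nu/\chi$ is analytic in $|\zeta|\le1$, vanishes at $0$, and has modulus at most $1$ on the boundary by \eqref{key}. The Schwarz lemma gives the inequality.

(c) Extend $u$ to $j>K$ by requiring $(\chi u)_j=0$. All zeros of $\chi$ have modulus greater than $1/\beta$, so $\beta^{-j}u_j$ decays geometrically as $j\to\infty$. It also does so as $j\to-\infty$. By Parseval's identity and \eqref{key}, the sum in (c), extended over all $j\in\mathbb Z$, is zero. Its terms with $j>K$ are nonpositive, and the claim follows.
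\end{proof}

\begin{theorem}\label{T1}
Let $H$ be SPD, $0\le\eta<\beta<1$ and $\alpha>0$. The ECS method converges to $x^*$ for all starting values and all $\eta$-solvers if and only if
\[
\alpha<\frac{s_c}{1-\mu_{\min}},\qquad\text{where}\quad s_c=\frac{2(1+\beta^2)(1+\eta\beta^2)}{(1+\eta)(1+\eta\beta)^2}.
\]
\end{theorem}

\begin{proof}
We have
\begin{equation}\label{minus1}
(\chi\pm\eta\nu)(-1)=2(1+\beta^2)(1\pm\eta\beta^2)-s(1\pm\eta)(1+a)^2 .
\end{equation}
If $s\ge s_c$ for some eigenvalue, then $\chi+\eta\nu$ has a zero in $[-1,0)$. By Lemma \ref{L1}(b), convergence fails.

For the converse, we prove that for $0<s<s_c$,
\begin{equation}\label{goal}
\chi\neq0\ \text{ in }|w|\le1,\qquad F:=|\chi|^2-\eta^2|\nu|^2>0\ \text{ on }|w|=1 .
\end{equation}
By continuity, Lemma \ref{L1}(a) then applies with some $\gamma<1$. For $\eta=0$ we have $\chi=1-(1+\beta^2-s)w+\beta^2w^2$, and \eqref{goal} is the usual root criterion for a quadratic, since $|1+\beta^2-s|<1+\beta^2$. So let $\eta>0$.

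For $|w|=1$ put $y=1-\operatorname{Re}w\in[0,2]$ and $M=|1-aw|^2=(1-a)^2+2ay$. Then $|\psi|=M$ and $|\varphi|^2=2y(D+2\beta^2y)$, with $D=(1-\beta^2)^2$. Also
\[
\psi\bar\varphi\,(1-a^2\bar w^2)=M\big(1-a^2-2ia\operatorname{Im}w\big)\big(-(1+\beta^2)y+i(1-\beta^2)\operatorname{Im}w\big),
\]
and $(\operatorname{Im}w)^2=y(2-y)$. Hence
\begin{equation}\label{F}
F(s,y)=(1-\eta^2)M^2s^2-2My\,(G_0+G_1y)\,s+2Cy(D+2\beta^2y),
\end{equation}
where
\[
C=1-\eta^2\beta^4,\qquad G_0=(1-a^2)(1+\beta^2)-4a(1-\beta^2),\qquad G_1=2a(1-\beta^2)>0 .
\]
Clearly $F(s,0)>0$. By \eqref{minus1}, the quadratic $F(\cdot,2)$ has the zero $s_c$ and a second, strictly larger zero.

We claim that $F(s_c,y)>0$ for $0<y<2$. With $\xi=1/y\ge1/2$ we have $M/y=2a+(1-a)^2\xi\ge(1+a)^2/2$, and
\[
\frac12\,\frac{d}{d\xi}\,\frac{F}{y^2}=s(1-a)^2\Big[(1-\eta^2)s\,\frac My-G_0\Big]+\frac{2saG_1}{\xi^2}+CD .
\]
For $s=s_c$ the bracket is at least
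\[
(1-\eta)(1+\beta^2)(1+\eta\beta^2)-G_0=\eta(1-\beta^2)(4\beta-1-\beta^2).
\]
If $\beta\ge0.3$, this is positive. If $\beta<0.3$, it is at least $-0.3$, while $s_c\le2(1+\beta^2)<2.2$ and $CD>0.8$. In both cases the derivative is positive. Since $F(s_c,2)=0$, the claim follows.

Let $Y$ be the set of $y\in(0,2]$ for which $F(\cdot,y)$ has a positive zero. By \eqref{F}, $y\in Y$ if and only if
\[
G_0+G_1y\ge\big(2(1-\eta^2)C\,(D/y+2\beta^2)\big)^{1/2}.
\]
The left side increases with $y$ and the right side decreases, so $Y$ is an interval containing $2$. On $Y$ the two zeros $s_1(y)\le s_2(y)$ are continuous. We have $s_2(2)>s_c=s_1(2)$, and by the claim $s_c\notin[s_1(y),s_2(y)]$ for $y<2$. Therefore $s_2>s_c$ on all of $Y$, and hence $s_1\ge s_c$ on $Y$. This proves that $F>0$ for $0<s<s_c$.

In particular, $\chi$ has no zero on $|w|=1$ for these $s$, so the number of its zeros in $|w|<1$ does not depend on $s\in(0,s_c)$. We have
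\begin{equation}\label{spsc}
s_+<s_c,
\end{equation}
because $(1+\beta)^2<2(1+\beta^2)$ and $(1+\eta\beta)^2\le(1+\eta)(1+\eta\beta^2)$. Lemma \ref{L2}(b) at $s=s_+$ shows that the number of zeros is $0$. This proves \eqref{goal}.
\end{proof}

\begin{remark}
By \eqref{spsc}, the choice $\alpha=s_+$ gives a convergent method for every $\beta\in(\eta,1)$. No information on the spectrum of $Q$ is needed for convergence.
\end{remark}

\begin{theorem}\label{T2}
Let $H$ be SPD, $0\le\eta<\beta<1$ and $\alpha>0$.
\begin{itemize}
\item[\rm(i)] The ECS method satisfies $\limsup_k\|e^{(k)}\|_P^{1/k}\le\beta$ for all starting values and all $\eta$-solvers if and only if
\begin{equation}\label{window}
s_-\le\alpha(1-\mu)\le s_+\qquad\text{for every eigenvalue $\mu$ of $Q$.}
\end{equation}
\item[\rm(ii)] Let the eigenvalues of $Q$ lie in $[\mu_-,\mu_+]$, where $0\le\mu_-<\mu_+<1$. Then \eqref{window} holds for
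\begin{equation}\label{opt}
\beta_{opt}=\rho_\eta,\qquad \alpha_{opt}=\frac1{1-\mu_-}\Big(\frac{1+\rho_\eta}{1+\eta}\Big)^2 .
\end{equation}
With these parameters, any $x^{(0)}$, and the starting values
\begin{equation}\label{start}
x^{(-1)}=x^{(-2)}=x^{(0)},\qquad t^{(-1)}=t^{(-2)}=\frac{\alpha(1-a)^2}{1-\beta^2}\,g^{(0)},
\end{equation}
every $\eta$-solver gives
\begin{equation}\label{bound}
\|e^{(k)}\|_P\le\frac{4(1+\sqrt k)}{\rho_0(1-\rho_\eta)^2}\;\rho_\eta^{\,k}\,\|e^{(0)}\|_P\qquad(k\ge0).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) If \eqref{window} holds, then by Lemma \ref{L2}(b) we can apply Lemma \ref{L1}(a) with every $\gamma\in(\beta,1)$. If it fails, then by \eqref{ends} some $\chi$ has a real zero with $|w_0|<1/\beta$, and Lemma \ref{L1}(b) applies with $\Delta=0$.

(ii) By \eqref{rhoeta}, $\beta=\rho_\eta$ lies in $(\eta,1)$ and gives $s_+/s_-=\kappa$. Hence $\mu\mapsto\alpha_{opt}(1-\mu)$ maps $[\mu_-,\mu_+]$ onto $[s_-,s_+]$.

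Extend the iteration to all $j<0$ by $x^{(j)}=x^{(0)}$ and $r^{(j)}=t^{(j)}=t^{(-1)}$. In each coordinate put $u_j=-e_0/(1-\beta^2)$ for $j<0$. Since $\chi(1)=\nu(1)=s(1-a)^2$, the relations \eqref{param} hold for $j<0$, and the first of them also for $j=0$. For $j\ge0$ define $u_j$ recursively by $(\chi u)_j=t_j$. The starting values and the sequence $t$ determine $e$ and $r$ through \eqref{rec}, so \eqref{param} holds for all $j$.

Let $y^{(j)}$ be the vector with coordinates $y_j=(Wu)_j$, and let $N=\|t^{(-1)}\|_{P^{-1}}$. We sum Lemma \ref{L2}(c) over the eigenbasis. For $j\ge0$ we use \eqref{solver}, and for $j<0$ we use $r^{(j)}=t^{(j)}$. After division by $1-\eta^2$ this gives, for every $K\ge0$,
\begin{equation}\label{energy}
\sum_{j\le K}\beta^{-2j}\|y^{(j)}\|_P^2\le\sum_{j<0}\beta^{-2j}N^2\le\frac{N^2}{(1-\beta)^2}.
\end{equation}
For $j<0$ we also have $\|y^{(j)}\|_P\le N$, because
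\[
0\le\frac{W(1)}{\chi(1)}=\frac{\beta-\eta}{\beta(1-a)}\le1 .
\]

Next we recover $e$ from $y$. By Lemma \ref{L2}(a),
\[
\frac{1-\beta^2w^2}{W(w)}=\frac{\beta}{\beta-s\eta}\Big(1+2\sum_{i\ge1}\beta^i\cos(i\vartheta)\,w^i\Big).
\]
The sequence $u$ is constant in the past, so this series may be applied to $y=Wu$. From $e=-w(1-\beta^2w^2)u$ we obtain, in each coordinate,
\[
|e_k|\le\frac{2\beta^k}{\beta-s_+\eta}\sum_{j<k}\beta^{-j}|y_j| .
\]
We take norms over the eigenbasis. The terms with $j<0$ contribute at most $N/(1-\beta)$ to the sum. By \eqref{energy} and the Cauchy--Schwarz inequality, the others contribute at most $\sqrt k\,N/(1-\beta)$. Thus
\[
\|e^{(k)}\|_P\le\frac{2(1+\sqrt k)\,\beta^k}{1-\beta}\cdot\frac{N}{\beta-s_+\eta}.
\]
Finally $N\le s_+(1-a)^2\|e^{(0)}\|_P/(1-\beta^2)$ and $(\beta-\eta)/(1-a)=\rho_0$. Therefore
\[
\frac N{\beta-s_+\eta}\le\frac{1+\beta}{\rho_0(1-\beta)}\,\|e^{(0)}\|_P,
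\]
and \eqref{bound} follows.
\end{proof}

\begin{remark}\label{R2}
One can always take $\mu_-=0$, and $\mu_+=\mu_{\max}$ if $A_2\ne0$. Put $\varepsilon=1-\mu_{\max}$. By \eqref{rhoeta}, $\rho_\eta$ is then smaller than the optimal factor \eqref{pbsopt} of PBS \emph{with exact solves} if and only if
\[
\eta<\frac{1-\sqrt\varepsilon}{3-\sqrt\varepsilon}.
\]
This threshold tends to $1/3$ as $\mu_{\max}\to1$.
\end{remark}

\section{The PBS preconditioner and flexible methods}\label{s3}

The PBS method of \cite{PBS} is based on the system and the preconditioner
\[
\mathcal A\mathbf x\equiv\begin{pmatrix}P&0&I\\A_2&I&0\\0&-A_2^T&I\end{pmatrix}
\begin{pmatrix}x\\\delta_2\\\hat\delta_1\end{pmatrix}
=\begin{pmatrix}A_1^Tb_1\\b_2\\0\end{pmatrix}\equiv\mathbf b,\qquad
\mathcal M_\alpha=\begin{pmatrix}P&0&0\\\alpha A_2&I&0\\0&-A_2^T&I\end{pmatrix}.
\]
Its steps are $\mathbf x^{(k+1)}=\mathbf x^{(k)}+\mathcal M_\alpha^{-1}(\mathbf b-\mathcal A\mathbf x^{(k)})$, where $\mathcal M_\alpha^{-1}$ is applied by forward substitution. Suppose that the solve with $P$ in this substitution is done by an $\eta$-solver. After the first step we have $\delta_2^{(k)}=b_2-A_2(\alpha x^{(k)}-(\alpha-1)x^{(k-1)})$ and $\hat\delta_1^{(k)}=A_2^T\delta_2^{(k)}$. So the method becomes
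\begin{equation}\label{ipbs}
x^{(k+1)}=x^{(k)}+z^{(k)},\qquad Pz^{(k)}\approx g^{(k)}+(\alpha-1)S\big(x^{(k)}-x^{(k-1)}\big).
\end{equation}
The next theorem shows that the square root in \eqref{pbsopt} is then lost.

\begin{theorem}\label{T3}
Let $H$ be SPD, $\varepsilon=1-\mu_{\max}$ and $4\sqrt\varepsilon\le\eta<1$. For every $\alpha$, one of the two $\eta$-solvers $z=P^{-1}r$ and $z=(1+\eta)P^{-1}r$ makes the spectral radius of the iteration \eqref{ipbs} at least $1-4\varepsilon/\eta$. For the parameter \eqref{pbsopt}, the second solver makes it at least $1$.
\end{theorem}

\begin{proof}
Put $\omega=(\alpha-1)\mu_{\max}$. For the solver $z=\gamma P^{-1}r$, the eigenvalues belonging to $\mu_{\max}$ are the zeros of
\[
f(\lambda)=\lambda^2-(1-\gamma\varepsilon+\gamma\omega)\lambda+\gamma\omega .
\]
If $(1+\eta)\omega\ge1$, then for $\gamma=1+\eta$ their product is at least $1$. This case includes \eqref{pbsopt}, for which $\omega=(1-\sqrt\varepsilon)^2$, because $(1+4x)(1-x)^2\ge1$ for $0\le x\le1/4$.

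Otherwise $1-\omega>\eta/2$. Take $\gamma=1$, and let $1-x$ be the larger modulus of the two zeros. We may assume $x>0$. Then $x^2\le f(1)=\varepsilon$, so $x\le\eta/4$. Also
\[
0\le f(1-x)=\varepsilon(1-x)-x(1-\omega-x)\le\varepsilon-x\eta/4 .
\]
Hence $x\le4\varepsilon/\eta$.
\end{proof}

We now show that no outer iteration of the following general type improves on $\rho_\eta$. A \emph{span method} starts from $x^{(0)}=0$. At step $k\ge0$ it passes a vector $r^{(k)}$ to the inner solver, receives $z^{(k)}$, and forms $x^{(k+1)}$, subject only to
\[
r^{(k)}\in\operatorname{span}\{A_1^Tb_1,\ A_2^Tb_2,\ Pz^{(j)},\ Sz^{(j)}:\ j<k\},\qquad
x^{(k+1)}\in\operatorname{span}\{z^{(0)},\dots,z^{(k)}\}.
\]
The coefficients may be chosen in any way, and the memory is unlimited. Started from zero, the following are span methods: ECS with \eqref{start}; the iteration \eqref{ipbs}; the inexact Chebyshev method and flexible CG for $Hx=c$; and flexible GMRES \cite{Saad} for $\mathcal A\mathbf x=\mathbf b$ with the inexact preconditioner $\mathcal M_\alpha$. For the last one, observe that the first and third blocks of each Arnoldi vector lie in the first span above, and the second block is a combination of $b_2$ and the vectors $A_2z^{(j)}$.

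\begin{theorem}\label{T4}
Let $0\le\mu_-<\mu_+<1$ and $0\le\eta<1$, and let $A_1$ be any nonsingular $n\times n$ matrix. There exist $A_2$, $b$ and a fixed linear $\eta$-solver such that the eigenvalues of $Q$ lie in $[\mu_-,\mu_+]$, $x^*\neq0$, and every span method satisfies
\[
\|x^{(k)}-x^*\|_H\ge\sqrt{1-\rho_\eta^2}\;\rho_\eta^{\,k}\,\|x^*\|_H\qquad(1\le k<n).
\]
\end{theorem}

\begin{proof}
The substitutions $x\mapsto A_1x$, $r\mapsto A_1^{-T}r$ and $A_2\mapsto A_2A_1^{-1}$ preserve \eqref{solver}, the spectrum of $Q$, the $H$-norm and the class of span methods. So we may assume $A_1=I$.

Take $\alpha$ and $\beta$ from \eqref{opt}. Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors and $E_k=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k\}$. Let $U$ be the shift with $U\mathbf e_j=\mathbf e_{j+1}$ and $U\mathbf e_n=0$. Define
\[
\Phi=I-\eta U,\qquad B=I-\beta U,\qquad Z=B\Phi^{-1},\qquad H=\alpha^{-1}Z^TZ .
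\]
The matrices $Z$ and $Z^{-1}$ are lower triangular Toeplitz matrices with symbols $f$ and $1/f$, where $f(\zeta)=(1-\beta\zeta)/(1-\eta\zeta)$. Both symbols are analytic in the closed unit disc, and $s_-\le|f|^2\le s_+$ on the unit circle. Hence $\|Z\|_2^2\le s_+$ and $\|Z^{-1}\|_2^2\le1/s_-$. It follows that the eigenvalues of $H$ lie in $[1-\mu_+,1-\mu_-]$. We can therefore take
\[
A_2=(I-H)^{1/2},\qquad b_1=\mathbf e_1,\qquad b_2=0,
\]
and $Q=I-H$ has its spectrum in $[\mu_-,\mu_+]$. The map $z=\Phi r$ is an $\eta$-solver, since $\|U\|_2\le1$.

We have $\Phi E_k\subset E_{k+1}$. Also $H\Phi E_k=Z^TBE_k\subset E_{k+1}$, because $Z^T$ is upper triangular. So both $P=I$ and $S=I-H$ map $\Phi E_k$ into $E_{k+1}$. By induction, $r^{(j)}\in E_{j+1}$ and $z^{(j)}\in\Phi E_{j+1}$. Thus $x^{(k)}=\Phi y$ for some $y\in E_k$.

From $Z^T\mathbf e_1=\mathbf e_1$ we get $Zx^*=\alpha\mathbf e_1$. Consequently
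\[
\frac{\|x^{(k)}-x^*\|_H}{\|x^*\|_H}=\|\alpha^{-1}By-\mathbf e_1\|_2 .
\]
For $k<n$, the vector $v=(\beta^k,\dots,\beta,1,0,\dots,0)^T$ is orthogonal to $BE_k$. The last norm is therefore at least $v^T\mathbf e_1/\|v\|_2\ge\beta^k\sqrt{1-\beta^2}$.
\end{proof}

\begin{corollary}\label{C1}
Fix $0\le\mu_-<\mu_+<1$ and $0\le\eta<1$. For a span method, let $\mathcal E_k$ be the supremum of $\|x^{(k)}-x^*\|_P/\|x^*\|_P$ over all $\eta$-solvers and all ILS problems, of any size, with $x^*\ne0$ and with the spectrum of $Q$ in $[\mu_-,\mu_+]$. Then
\[
\mathcal E_k\ge\sqrt{(1-\rho_\eta^2)/\kappa}\;\rho_\eta^{\,k}\qquad(k\ge1).
\]
For the ECS method with \eqref{opt} and \eqref{start}, $\lim_k\mathcal E_k^{1/k}=\rho_\eta$. Hence $\rho_\eta$ is the optimal worst-case convergence factor of span methods, and the parameters \eqref{opt} are optimal in this sense.
\end{corollary}

\begin{proof}
Apply Theorem \ref{T4} with $n=k+1$, and use $(1-\mu_+)P\preceq H\preceq(1-\mu_-)P$. The matching upper bound is \eqref{bound}.
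\end{proof}

\begin{remark}
The optimality is a worst-case statement, and particular solvers can allow more. If the solver is a fixed \emph{symmetric} linear map, ordinary preconditioned CG applies with condition number at most $\kappa(1+\eta)/(1-\eta)$. For $\eta>0$ its factor is then smaller than $\rho_\eta$. Theorem \ref{T4} shows that this gain disappears for nonsymmetric solvers, even fixed linear ones. Theorem \ref{T2} shows that nonlinear and variable solvers cause no further loss in the factor.
\end{remark}

\section{Numerical examples}\label{s4}

The numbers in this section are evaluations of the formulas proved above. They are not results of computer runs.

\begin{example}
For the matrices of \cite[Example 1]{PBS} we have $\mu_{\min}=0$ and $\mu_{\max}=0.4976$. The optimal PBS factor with exact solves is $0.2912$, and $\rho_0=0.1704$. If every inner solve has a relative error of up to $\eta=0.1$, then \eqref{opt} gives $\alpha_{opt}=1.324$ and $\rho_\eta=0.2659$. By Remark \ref{R2}, $\rho_\eta$ stays below $0.2912$ for all $\eta<0.127$.
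\end{example}

\begin{example}
Let $\mu_-=0$ and $\mu_+=\mu_{\max}=1-10^{-6}$. Table \ref{tab} lists one minus the worst-case convergence factor, so larger entries are better. For $\eta>0$ the PBS entries are the upper bounds of Theorem \ref{T3}, which hold for every $\alpha$. At each of these tolerances, PBS with the parameter \eqref{pbsopt} can fail to converge.
\end{example}

\begin{table}[h]
\centering
\caption{One minus the worst-case convergence factor for $\mu_{\max}=1-10^{-6}$.}\label{tab}
\vspace{0.2cm}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$\eta$ & $0$ & $0.01$ & $0.1$ & $0.5$ & $0.9$\\\hline
PBS & $1.00$e-3 & $\le4$e-4 & $\le4$e-5 & $\le8$e-6 & $\le4.5$e-6\\
ECS & $2.00$e-3 & $1.96$e-3 & $1.64$e-3 & $6.66$e-4 & $1.05$e-4\\\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{s5}

For ILS problems with an SPD Hessian, we have given a stationary splitting iteration that accepts any inner solver with relative energy-norm error at most $\eta<1$. Its convergence interval and its optimal parameters are explicit. The resulting factor $(\rho_0+\eta)/(1+\rho_0\eta)$ is the best worst-case factor of any span method. As $\kappa\to\infty$, the only asymptotic cost of inexactness is a factor $(1+\eta)/(1-\eta)$ in the number of steps per digit, while the PBS iteration loses its square-root acceleration. The optimal parameters require $\eta$ and bounds for the spectrum of $Q$. Choosing them adaptively, and the effect of rounding errors outside the inner solver, are not treated here.

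\end{document}
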